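\documentclass[preprint]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathscr{L}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Adaptive Regret Bounds for\\
Kalman Recursions Aggregated Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Adjakossa, Goude and Wintenberger
that one adaptive aggregation of Kalman recursions competes almost surely
with both the best expert and the best convex combination of experts. Their
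well-specification assumption makes every expert equal to the conditional
mean of the response. Both regrets then vanish, which proves the stated
bounds whenever these are nonnegative. We also treat experts that disagree,
assuming only that each of them announces its true risk. A single monotone
potential and the exact expansion of the quadratic risk give bounds of the
same form with smaller constants. They replace the recursion on the errors
due to varying learning rates and the exp-concavity argument of the original
proof.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Our purpose is to simplify the proof of the main result of \citet{AGW},
their Theorem~4.2 on Kalman recursions Aggregated Online (KAO) with adaptive
multiple learning rates. (Numbering refers to the arXiv version.) At each
time $t\ge1$, $M\ge2$ experts issue forecasts $\hat y_t^{(m)}$ of a real
response $y_t$, and KAO predicts a convex combination
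$\hat y_t=\sum_m\rho_t^{(m)}\hat y_t^{(m)}$. Let $\F_t$ be generated by the
responses up to time $t$, and let $\mu_t=\E[y_t\mid\F_{t-1}]$. An
$\F_{t-1}$-measurable forecast $y$ is judged by its predictive risk
\begin{equation}\label{eq:risk}
L_t(y)=\E\big[(y-y_t)^2\mid\F_{t-1}\big]
=(y-\mu_t)^2+\operatorname{Var}(y_t\mid\F_{t-1})\,.
\end{equation}
The model selection regret against expert $m$ and the aggregation regret
against a probability vector $\pi$ are
\[
R_t^S(m)=\sum_{s=1}^t\Big(L_s(\hat y_s)-L_s(\hat y_s^{(m)})\Big),\qquad
R_t^A(\pi)=\sum_{s=1}^t\Big(L_s(\hat y_s)
-L_s\Big(\sum_{m=1}^M\pi^{(m)}\hat y_s^{(m)}\Big)\Big).
\]

The general theory of such regrets is presented in \citet{CBL}. Second-order
bounds go back to \citet{CMS}, and \citet{GSV} showed how to obtain them with
one decreasing learning rate per expert. \citet{W17} carried that analysis
over to the exponential weights of Bernstein Online Aggregation (BOA). KAO
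applies these weights to the risks computed by the Kalman recursions, in
place of the observed losses. For a uniform prior and fixed boundedness
constants, the theorem of \citet{AGW} gives, almost surely,
\[
R_T^A(\pi)=O\big(u\sqrt T\big),\qquad R_T^S(m)=O(u^2),\qquad
u=\sqrt{\log M}+\frac{\log\log T}{\sqrt{\log M}}\,.
\]
Their proof, the only one we know for this algorithm, follows the analysis of
BOA and adds an exp-concavity argument taken from \citet{Hazan}.

We give two separate arguments. The first proves the theorem with its
original constants in three lines (Theorem~\ref{thm:H}): when all the models
are well specified, all the experts coincide. The only cases excluded are
those where the stated bound is negative, and there the statement is false.
The second argument (Theorem~\ref{thm:C}) takes half a page and does not use
this degeneracy. It applies to arbitrary experts that announce their true
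risks, and rests on the fact that
\[
\eta\longmapsto e^{\eta S}+e^{-1}\log\eta
\]
is nondecreasing whatever the sign of $S$. Lowering a learning rate therefore
never increases this potential.

\section{Preliminaries}

\subsection{State-space models}

Let the design $X_t\in\R^d$ be $\F_{t-1}$-measurable. The $m$th state-space
model is
\begin{equation}\label{eq:model}
y_t=X_t^\top\theta_t^{(m)}+\varepsilon_t^{(m)},\qquad
\theta_t^{(m)}=K^{(m)}\theta_{t-1}^{(m)}+z_t^{(m)},\qquad t\ge1\,.
\end{equation}
Here $\theta_0^{(m)}$ is deterministic, and the noises
$\varepsilon_t^{(m)}\sim\mathcal N(0,\sigma^{2(m)})$, $\sigma^{2(m)}>0$, and
$z_t^{(m)}\sim\mathcal N(0,Q^{(m)})$ are independent of each other and of the
past of the model. The dependence between different models is arbitrary. The
well-specification assumption of \citet{AGW} is as follows.
\begin{enumerate}
\item[\bf(H)] For every $m$, the observations follow \eqref{eq:model} and
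expert $m$ is the Kalman recursion of that model.
\end{enumerate}
They phrase {\bf(H)} through the law of $y_t$ given $\theta_t^{(m)}$. That
each recursion is the exact filter of its model is implicit there, and is
used in their Lemma~3.1 and in the risk computation after it.
Section~\ref{sec:static} shows that their theorem is false if this is
dropped.

\subsection{The Kalman recursion}

We omit the index $m$ from the parameters and states. Starting from
$\hat\theta_1=K\theta_0$ and $P_1=Q$, the recursion issues a forecast and
announces a risk,
\[
\hat y_t^{(m)}=X_t^\top\hat\theta_t\,,\qquad
\ell_t^{(m)}=X_t^\top P_tX_t+\sigma^2,
\]
and then updates
\begin{equation}\label{eq:kalman}
\hat\theta_{t+1}=K\Big[\hat\theta_t
+\frac{P_tX_t(y_t-\hat y_t^{(m)})}{\ell_t^{(m)}}\Big],\qquad
P_{t+1}=K\Big[P_t-\frac{P_tX_tX_t^\top P_t}{\ell_t^{(m)}}\Big]K^\top+Q\,.
\end{equation}
Measuring $P_t$ and $Q$ in units of $\sigma^2$ gives the form displayed in
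\citet{AGW}. We need only the classical property below, see \citet{DK}.

\begin{proposition}\label{prop:kalman}
Under {\bf(H)}, for every $m$ and $t$, the law of $y_t$ given $\F_{t-1}$ is
$\mathcal N(\hat y_t^{(m)},\ell_t^{(m)})$.
\end{proposition}

\begin{proof}
Suppose that $\theta_t\sim\mathcal N(\hat\theta_t,P_t)$ given $\F_{t-1}$, as
is the case for $t=1$. Then $(\theta_t,y_t)$ is conditionally Gaussian, and
$y_t$ has mean $\hat y_t^{(m)}$, variance $\ell_t^{(m)}$ and covariance
$P_tX_t$ with $\theta_t$. Given $\F_t$, the state $\theta_t$ is thus
Gaussian, and its mean and covariance are the two brackets in
\eqref{eq:kalman}. The state equation completes the induction.
\end{proof}

\subsection{Calibrated experts}

Consider now arbitrary experts, each providing an $\F_{t-1}$-measurable
forecast $\hat y_t^{(m)}$ and a finite announced risk $\ell_t^{(m)}$. By
Proposition~\ref{prop:kalman}, {\bf(H)} implies the following calibration
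condition.
\begin{enumerate}
\item[\bf(C)] For every $m$ and $t$, we have
$\ell_t^{(m)}=L_t(\hat y_t^{(m)})$ a.s.
\end{enumerate}
This is the only consequence of {\bf(H)} that the original proof of the
theorem uses, and it is strictly weaker. For instance, let $(y_t)$ be iid
with finite variance. The recursion with $X_t=K=1$ and $Q=0$, started at any
$c_m\in\R$, predicts $c_m$ forever. It satisfies {\bf(C)} when
$\sigma^{2(m)}$ is its mean square error $\E[(y_1-c_m)^2]$.

\section{The KAO algorithm}

Algorithm~\ref{alg:kao} is Algorithm~5 of \citet{AGW} written recursively.
They do not prescribe the first weights $\rho_1$, so we allow any choice.

\begin{algorithm}[ht]
\caption{KAO with adaptive multiple learning rates}\label{alg:kao}
\begin{flushleft}
{\bfseries Parameters:} A prior $\tilde\rho_0$ with positive entries summing
to one, and a probability vector $\rho_1$.\\
{\bfseries Initialization:} $S_0^{(m)}=0$, $v_0^{(m)}=1$ and
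$\eta_0^{(m)}=a^{(m)}:=\big(-\log\tilde\rho_0^{(m)}\big)^{1/2}$.\\
{\bfseries Recursion:} At time $t=1,\dots,T$, predict
$\hat y_t=\sum_m\rho_t^{(m)}\hat y_t^{(m)}$ and compute, for every $m$,
\end{flushleft}
\begin{align*}
\LL_t^{(m)}&=\ell_t^{(m)}-(\hat y_t-\hat y_t^{(m)})^2
-\sum_{j=1}^M\rho_t^{(j)}\Big(\ell_t^{(j)}-(\hat y_t-\hat y_t^{(j)})^2\Big),\\
S_t^{(m)}&=S_{t-1}^{(m)}-\LL_t^{(m)}-\eta_{t-1}^{(m)}\big(\LL_t^{(m)}\big)^2,\\
v_t^{(m)}&=\Big(1+\sum_{s=1}^t\big(\LL_s^{(m)}\big)^2\Big)^{1/2},\qquad
\eta_t^{(m)}=a^{(m)}/v_t^{(m)},\\
\rho_{t+1}^{(m)}&\propto\tilde\rho_0^{(m)}\,\eta_t^{(m)}
\exp\big(\eta_t^{(m)}S_t^{(m)}\big).
\end{align*}
\end{algorithm}

By construction $\sum_m\rho_t^{(m)}\LL_t^{(m)}=0$. We write
$q_t^{(m)}=\big(\sum_{s\le t}(\LL_s^{(m)})^2\big)^{1/2}$. The remaining
hypotheses of the theorem are the following.
\begin{enumerate}
\item[\bf(B)] There are constants $G^{(m)}>0$ and $D>0$ such that, a.s., for
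all $m$ and $1\le t\le T$,
\[
|\LL_t^{(m)}|\le G^{(m)},\qquad|\hat y_t^{(m)}-\mu_t|\le D,\qquad
\eta_{t-1}^{(m)}\LL_t^{(m)}\le1/2\,.
\]
\end{enumerate}
All the regret bounds below hold a.s., simultaneously for $1\le t\le T$, all
$m$ and all $\pi$.

\subsection{KAO in the well-specified setting}

We can now state and prove the theorem of \citet{AGW}.

\begin{theorem}\label{thm:H}
Assume {\bf(H)} and {\bf(B)}, and let
\begin{equation}\label{eq:r}
r_t^{(m)}=\frac{\log\log\big(e^{1/4}+G^{(m)}\sqrt{t+1}\big)}{a^{(m)}}\,.
\end{equation}
Each of the inequalities
\begin{align}
R_t^A(\pi)&\le\sum_{m=1}^M\pi^{(m)}\Big(G^{(m)}(3+G^{(m)})\sqrt t+1\Big)
\big(a^{(m)}+r_t^{(m)}\big),\label{eq:A}\\
R_t^S(m)&\le8(2G^{(m)}\vee D^2)(3+G^{(m)})\big(a^{(m)}+r_t^{(m)}\big)^2
+a^{(m)}+r_t^{(m)}\label{eq:S}
\end{align}
holds if and only if its right-hand side is nonnegative. In particular both
hold when $G^{(m)}\sqrt{t+1}\ge e-e^{1/4}=1.43\ldots$ for every $m$.
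\end{theorem}

\begin{remark}
The original statement has no sign condition, but one is needed. Under
{\bf(H)} the $\LL_t^{(m)}$ vanish, so every $G^{(m)}>0$ is admissible. With
two experts and a uniform prior, $a^{(m)}+r_t^{(m)}\to-\sqrt{\log2}$ as
$G^{(m)}\to0$. The original proof assumes $G^{(m)}\ge1$ along the way.
\end{remark}

\begin{proof}
By Proposition~\ref{prop:kalman}, $\hat y_t^{(m)}=\mu_t$ for every $m$. Every
convex combination of the experts, including $\hat y_t$, is then equal to
$\mu_t$. Hence $R_t^A(\pi)=R_t^S(m)=0$. The last condition in the statement
says that $r_t^{(m)}\ge0$.
\end{proof}

Under {\bf(H)} the weights thus play no role. To obtain a guarantee that is
specific to KAO, we replace {\bf(H)} by {\bf(C)} from now on.

\subsection{Convex properties}

Since the risk is a quadratic polynomial, one identity supplies all the
convexity we need.

\begin{lemma}\label{lem:quad}
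Under {\bf(C)} and {\bf(B)} we have
$\LL_t^{(m)}=2(\hat y_t-\mu_t)(\hat y_t^{(m)}-\hat y_t)$, and
\[
R_t^A(\pi)\le-\sum_{m=1}^M\pi^{(m)}\sum_{s=1}^t\LL_s^{(m)},\qquad
R_t^S(m)\le-\sum_{s=1}^t\LL_s^{(m)}-\frac{(q_t^{(m)})^2}{4D^2}\,.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:risk},
\begin{equation}\label{eq:taylor}
L_t(y)-(y-\hat y_t)^2=L_t(\hat y_t)+2(\hat y_t-\mu_t)(y-\hat y_t)\,.
\end{equation}
Taking $y=\hat y_t^{(m)}$ and subtracting the $\rho_t$-average gives the
formula for $\LL_t^{(m)}$. Taking $y=\sum_m\pi^{(m)}\hat y_t^{(m)}$ and
dropping the square gives the first bound. For the second, take
$y=\hat y_t^{(m)}$ and use
$(\hat y_t^{(m)}-\hat y_t)^2\ge(\LL_t^{(m)})^2/(4D^2)$, which follows from
$|\hat y_t-\mu_t|\le D$.
\end{proof}

\section{Online tuning of the learning rates}

\subsection{A monotone potential}

The cost of tuning the learning rates is measured by
\[
b_t=\log\Big(e^{1/4}+\frac1e\sum_{j=1}^M\tilde\rho_0^{(j)}\log v_t^{(j)}\Big)
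\le\log\Big(e^{1/4}+\frac1{2e}\log\big(1+t\max_j(G^{(j)})^2\big)\Big).
\]

\begin{theorem}\label{thm:C}
Assume {\bf(C)} and {\bf(B)}, and let $u_t^{(m)}=a^{(m)}+b_t/a^{(m)}$. Then
\begin{align*}
R_t^A(\pi)&\le\sum_{m=1}^M\pi^{(m)}\big(3q_t^{(m)}+1+(G^{(m)})^2\big)u_t^{(m)},\\
R_t^S(m)&\le9D^2\big(u_t^{(m)}\big)^2+\big(1+(G^{(m)})^2\big)u_t^{(m)}.
\end{align*}
\end{theorem}

\begin{remark}
These bounds imply \eqref{eq:A} and \eqref{eq:S} with
$r_t^{(m)}=b_t/a^{(m)}$, for all $t\ge1$ and all $G^{(m)}>0$. Indeed,
omitting $m$, we have $q_t\le G\sqrt t$, $u_t\ge2\sqrt{b_t}\ge1$ and
\begin{equation}\label{eq:slack}
8(2G\vee D^2)(3+G)\ge24D^2+16G^2.
\end{equation}
The recursion in \citet{AGW} itself produces the term
$\log\big(e^{1/4}+\sum_j\tilde\rho_0^{(j)}\log(G^{(j)}\sqrt{t+1})\big)$, for
$G^{(j)}\ge1$, and this is at least $b_t$. We return to the expression
\eqref{eq:r} in Section~\ref{sec:constants}.
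\end{remark}

\begin{proof}
Let $\Phi(\eta,S)=e^{\eta S}+e^{-1}\log\eta$. It is nondecreasing in
$\eta>0$, because $\eta\,\partial_\eta\Phi=\eta Se^{\eta S}+e^{-1}\ge0$.
Recall also that $e^{-x-x^2}\le1-x$ for $x\le1/2$: the function
$\log(1-x)+x+x^2$ vanishes at $0$ and has derivative $x(1-2x)/(1-x)$. For
each expert, whose index we omit, these two facts with $x=\eta_{t-1}\LL_t$
give
\begin{equation}\label{eq:step}
\Phi(\eta_t,S_t)\le\Phi(\eta_{t-1},S_t)
\le\Phi(\eta_{t-1},S_{t-1})-\eta_{t-1}e^{\eta_{t-1}S_{t-1}}\LL_t\,.
\end{equation}
For $t\ge2$, the $\tilde\rho_0$-average of the last term is proportional to
$\sum_m\rho_t^{(m)}\LL_t^{(m)}=0$. So the $\tilde\rho_0$-average of
$\Phi(\eta_t,S_t)$ is nonincreasing in $t\ge1$. At $t=1$, the first
inequality in \eqref{eq:step} and $-x-x^2\le1/4$ give
$\Phi(\eta_1,S_1)\le e^{1/4}+e^{-1}\log\eta_0$. Since $\eta_0/\eta_t=v_t$, we
obtain
\[
\sum_{j=1}^M\tilde\rho_0^{(j)}\exp\big(\eta_t^{(j)}S_t^{(j)}\big)\le e^{b_t}.
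\]
Keeping a single term yields $\eta_tS_t\le a^2+b_t$, that is,
$S_t\le u_tv_t$.

Next, $\LL_s^2=v_s^2-v_{s-1}^2\le2v_s(v_s-v_{s-1})$, so that
\[
\eta_{s-1}\LL_s^2=\eta_s\LL_s^2+(\eta_{s-1}-\eta_s)\LL_s^2
\le2a(v_s-v_{s-1})+G^2(\eta_{s-1}-\eta_s)\,.
\]
We sum over $s$, and then use $v_t\le1+q_t$ and $a\le u_t$:
\begin{equation}\label{eq:lin}
-\sum_{s=1}^t\LL_s=S_t+\sum_{s=1}^t\eta_{s-1}\LL_s^2
\le u_tv_t+2a(v_t-1)+aG^2\le(3q_t+1+G^2)u_t\,.
\end{equation}
Both bounds now follow from Lemma~\ref{lem:quad}, since
$3u_tq_t-q_t^2/(4D^2)\le9D^2u_t^2$.
\end{proof}

\section{Discussion and examples}

The proofs of the two theorems are complete. This section compares them with
earlier arguments and examines the exact form of the original statement.

\subsection{Comparison with BOA and Adapt-ML-Prod}

The closest arguments are those of \citet[Theorem~3]{GSV} for Adapt-ML-Prod
and of \citet{W17} for BOA. Like the proof in \citet{AGW}, they follow the
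sum of the unnormalized weights, which is not monotone. Each change of
learning rate is handled by a power inequality, the resulting errors are
carried through a recursion, and their sum is estimated separately. The
monotonicity of $\Phi$ is the infinitesimal form of the inequality
$x\le x^\alpha+(\alpha-1)/e$, $x>0$, $\alpha\ge1$, of \citet{GSV}. Placing
the logarithm inside the potential reduces these three steps to the sign of
one derivative. In addition, \eqref{eq:taylor} makes the exp-concavity result
of \citet[Theorem~3.1]{AGW} unnecessary, and improves its coefficient from
$1/(8(2G^{(m)}\vee D^2))$ to $1/(4D^2)$.

The other ingredients are known. The cancellation of the linear term in
\eqref{eq:step} is that of \citet{GSV}. The bound on $e^{-x-x^2}$ is Lemma~1
of \citet{CMS}, and the estimate of $\sum_s\eta_s\LL_s^2$ is Lemma~3.5 of
\citet{ACG}, used with a standard shift of index. Offsetting a second-order
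bound by curvature is the usual route to fast rates, see \citet{W17} and
\citet{EK}. Related bounds are proved by \citet{KE}, \citet{OH} and
\citet{W24}, for weights other than those of Algorithm~\ref{alg:kao}.
Finally, the identity $\hat y_t^{(m)}=\mu_t$ is one application of the tower
property away from Lemma~3.1 of \citet{AGW}, but we have not seen its
consequence for the regret pointed out.

\subsection{The original constants without well-specification}
\label{sec:constants}

The term $b_t$ involves all the experts, whereas \eqref{eq:r} involves only
$G^{(m)}$. There is enough room in the constants to recover \eqref{eq:r}
under {\bf(C)} alone.

\begin{corollary}\label{cor}
Assume {\bf(C)} and {\bf(B)} with every $G^{(m)}\ge1$. Let $t\ge2$ and let
$r_t^{(m)}$ be given by \eqref{eq:r}. Then \eqref{eq:S} holds, and so does
\eqref{eq:A} if $\max_jG^{(j)}\le t\min_jG^{(j)}$.
\end{corollary}

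\begin{proof}
Fix $m$ and omit it. Put $\Lambda=\log(e^{1/4}+G\sqrt{t+1})$ and
$w=a+r_t\ge2\sqrt{\log\Lambda}$. We have $\Lambda\ge1.1$, so $w\ge1/2$. For
$t\ge3$ we have $\Lambda\ge1.18$, so $w\ge3/4$.

If $t\le9$, then $\sqrt t\le4w$ and
$-\sum_s\LL_s\le Gt\le4Gw\sqrt t\le16Gw^2$. This suffices for both bounds, by
Lemma~\ref{lem:quad} and \eqref{eq:slack}.

Let $t\ge10$, so that $\Lambda\ge3/2$. Suppose first that
$|\LL_s^{(j)}|\le tG$ for all $j$ and $s\le t$, as is the case under the
extra hypothesis for \eqref{eq:A}. Then
$v_t^{(j)}\le\sqrt{1+G^2t^3}\le e^{3\Lambda}$, whence
$e^{b_t}\le e^{1/4}+3\Lambda/e\le2\Lambda\le\Lambda^3$ and $b_t/a\le3r_t$.
The first inequality in \eqref{eq:lin} gives
$-\sum_s\LL_s\le(3q_t+3+G^2)w$. As $3+G^2\le1+G^2\sqrt t$, we get
\eqref{eq:A}. As before we also get $R_t^S(m)\le9D^2w^2+(3+G^2)w$, which
implies \eqref{eq:S} by \eqref{eq:slack} and $(2+G^2)w\le6G^2w^2$.

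In the remaining case $tG<4D^2$, because $|\LL_s^{(j)}|\le4D^2$ by
Lemma~\ref{lem:quad}. Then $R_t^S(m)\le tG\le24D^2w^2$, and \eqref{eq:S}
holds again.
\end{proof}

\subsection{The static iid setting}\label{sec:static}

Correct models do not suffice if the recursions are initialized freely. Let
$(y_t)$ be iid $\mathcal N(0,1)$, which is the model \eqref{eq:model} with
$X_t=K=\sigma^2=1$ and $Q=\theta_0=0$. Run two recursions with $P_1=0$,
started at $0$ and at $1$, and take $\tilde\rho_0$ and $\rho_1$ uniform. Both
experts announce the risk $1$, so $\LL_t^{(m)}=0$ and $\hat y_t=1/2$ for all
$t$. Condition {\bf(B)} holds with $G^{(m)}=D=1$, yet $R_t^S(1)=t/4$, which
contradicts \eqref{eq:S} for large $t$. This is why {\bf(H)} is understood to
include the exactness of the filters.

\subsection{The expert aggregation setting}

Under {\bf(C)} alone, the restrictions on the $G^{(j)}$ in
Corollary~\ref{cor} cannot all be removed from \eqref{eq:A}, even when
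$r_t^{(m)}>0$. Let $(y_t)$ be iid $\mathcal N(0,1)$, $M=2$, and let
$\tilde\rho_0$ and $\rho_1$ be uniform, so that $a=\sqrt{\log2}$. For $T$
large put $g=8/T$. Let the experts predict
\[
\hat y_t^{(1)}=1-\frac g2\,,\qquad
\hat y_t^{(2)}=1+\frac{g\rho_t^{(1)}}{2\rho_t^{(2)}}\,,
\]
and announce their true risks. Then $\hat y_t=1$, $\LL_t^{(1)}=-g$, and the
regret against $\pi=(1,0)$ at time $T$ is $8-16/T$. With $G^{(1)}=2/\sqrt T$,
the right-hand side of \eqref{eq:A} tends to
$7\big(a+a^{-1}\log\log(e^{1/4}+2)\big)<7.3$.

It remains to check {\bf(B)}. Finite $G^{(2)}$ and $D$ exist since the
forecasts are deterministic, so we only need
$\zeta_t:=\eta_{t-1}^{(2)}\LL_t^{(2)}<1/2$. Write $\zeta_t=f_t/\omega_t$,
where
\[
f_t=g\,\eta_{t-1}^{(1)}\exp\big(\eta_{t-1}^{(1)}S_{t-1}^{(1)}\big)\le ge^8,
\qquad\omega_t=\exp\big(\eta_{t-1}^{(2)}S_{t-1}^{(2)}\big)\le1\,.
\]
Since $S_t^{(1)}\ge0$, we have $f_{t+1}\le e^gf_t$. Moreover
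$\omega_{t+1}=(\omega_te^{-\zeta_t-\zeta_t^2})^{\lambda_t}$ with
$\lambda_t=(1+\zeta_t^2/a^2)^{-1/2}$. Therefore
\[
\zeta_{t+1}\le\zeta_t\,e^{g+\zeta_t+\zeta_t^2}\,\omega_t^{1-\lambda_t}.
\]
If $\zeta_t\le1/4$, this is at most $e^{g+5/16}/4$. If $1/4<\zeta_t<1/2$,
then $\omega_t\le4ge^8$ and $1-\lambda_t\ge1/25$, so it is at most
$e^{g+3/4}(4ge^8)^{1/25}/2$. Both values are below $1/2$ for large $T$, and
the claim follows by induction from $\zeta_1=ag$.

\section{Conclusion}

When every state-space model is well specified, the adaptive regret bounds
for KAO hold because the experts coincide. For experts that only announce
their true risks, the same rates follow from the identity \eqref{eq:taylor}
and the one-step inequality \eqref{eq:step}, with no Gaussian assumption and
no bound on the response. In applications the announced risks are estimated,
and Section~\ref{sec:static} shows that a guarantee in that case will have to
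account for their error.

\end{document}
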